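# A SHORT PROOF OF THE ERROR BOUND FOR LOADED-RIFLE IN HIGH-DIMENSIONAL SPARSE REGRESSION

Claude

*Autonomous unpublished manuscript*

Sauvenier and Van Bellegem (2026) estimate the direction of a sparse regression vector by an algorithm called Loaded-RIFLE. Their main theorem is a non-asymptotic error bound, from which the minimax rate follows. We give an elementary, self-contained proof of this bound. Because the numerator of the Rayleigh quotient has rank one, a single identity expresses the error after a gradient step as a contraction of the previous error plus a noise term. No empirical generalized eigenvector and no perturbation theory for matrix pairs is needed. The proof uses fewer assumptions and gives a smaller statistical error.

## 1. INTRODUCTION

We work in the linear model

$$Y=X\beta+U, \tag{1}$$

with $Y\in\mathbb R^n$ and $X\in\mathbb R^{n\times p}$. The observations $(X_i,Y_i)$ are i.i.d. with finite second moments, and $\mathbb E(X_1U_1)=0$. The dimension $p$ may exceed $n$, but $\beta$ has only $s\ge1$ nonzero entries.

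Sauvenier and Van Bellegem (2026), hereafter SVB, identify the direction of $\beta$ through a *generalized eigenvalue problem* (GEP). They estimate it by *Loaded-RIFLE* (LR), a variant of the truncated Rayleigh flow of Tan et al. (2018). Their Theorem 2 bounds the error of LR by a geometrically decreasing term plus a statistical term. The purpose of this article is to simplify the proof of that theorem.

SVB describe their proof as a correction and extension of that of Tan et al. (2018), using the same techniques. (It appears in their Supplementary Material, which we have not consulted.) That approach restricts the empirical GEP to a set of coordinates and compares the iterates with the leading generalized eigenvector of the restricted problem. It requires:

- a convergence analysis in the empirical generalized eigenbasis;
- perturbation bounds for generalized eigenvalues and eigenvectors (Stewart, 1979);
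- a truncation lemma of Yuan and Zhang (2013).

Liu, Li, and Chen (2024) use the population eigenbasis instead, but they study a different algorithm, under conditions that restrict the condition number.

We follow a single quantity: the Euclidean distance from $\beta/\|\beta\|_2$ to the line spanned by the iterate. Normalization leaves it unchanged, and truncation multiplies it by a factor close to one. The effect of the gradient step is given by the exact identity (10) below. The theorem then follows from a scalar linear recursion.

The closest precedents for this identity come from the study of batch normalization. Kohler et al. (2019) write least squares as a rank-one Rayleigh quotient and prove linear convergence of the gradient step used here, without noise or truncation. In the same setting, Cai, Li, and Shen (2019) give an exact residual identity with an effective step size. Their local analysis also uses the Schur complement that appears below, evaluated at the solution. Both articles measure the error in the geometry of the covariance matrix, in which truncation need not be nearly nonexpansive. We evaluate the Schur complement at the *current iterate*, which gives an exact identity for the Euclidean residual.

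Our two auxiliary lemmas are of known types, and we prove both. The first is a weak form of the thresholding bound of Shen and Li (2018). The second is a block argument like the one Needell and Tropp (2009) use for restricted isometry constants. Restricting each step to a union of three supports is also standard (Blumensath and Davies, 2009; Yuan and Zhang, 2013).

Section 2 recalls the identification result. Section 3 presents the algorithm, the bound, and the resulting rate. Section 4 offers closing remarks. The proofs for Section 3 are in the Appendix, which is followed by a Notational Glossary.

## 2. IDENTIFICATION OF THE DIRECTION

Write $\Sigma=\mathbb E(X_1X_1^\top)$, $\Sigma_{XY}=\mathbb E(X_1Y_1)$, and $A=\Sigma_{XY}\Sigma_{XY}^\top$. Assume throughout that $\Sigma$ is positive definite, and set

$$\phi^\star=\beta/\|\beta\|_2,\qquad \lambda=\beta^\top\Sigma\beta>0.$$

Since $\Sigma_{XY}=\Sigma\beta$, we have $Av=(\beta^\top\Sigma v)\Sigma\beta$. This formula and the Cauchy–Schwarz inequality give

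$$A\phi^\star=\lambda\Sigma\phi^\star,\qquad 0\le v^\top Av\le\lambda\,v^\top\Sigma v\quad\text{for all }v\in\mathbb R^p. \tag{2}$$

Moreover, $Av=\lambda\Sigma v$ is equivalent to $(\beta^\top\Sigma v)\beta=\lambda v$. We have thus recovered the identification theorem of SVB.

**THEOREM 1.** *The largest generalized eigenvalue of $(A,\Sigma)$ is $\lambda$, and $\mathrm{Ker}(A-\lambda\Sigma)$ is the line spanned by $\beta$.*

## 3. SPARSE ESTIMATION OF THE DIRECTION

Let $\hat\Sigma=X^\top X/n$, $\hat\Sigma_{XY}=X^\top Y/n$, and $\hat A=\hat\Sigma_{XY}\hat\Sigma_{XY}^\top$. For an index set $F$, the vector $z_F$ agrees with $z$ on $F$ and vanishes elsewhere. Let $H_k(z)=z_F$, where $F$ indexes $k$ entries of $z$ that are largest in absolute value, with ties broken arbitrarily.

One RIFLE iteration at sparsity level $k$ is the map

$$\Psi_k(x)=\frac{H_k(G(x))}{\|H_k(G(x))\|_2},\qquad 
G(x)=x+\eta\left(\frac{x^\top\hat\Sigma x}{x^\top\hat Ax}\,\hat Ax-\hat\Sigma x\right). \tag{3}$$

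In this notation, the algorithm of SVB reads as follows.

**ALGORITHM 1.** Loaded-RIFLE.

**Input:** *an initial vector, sparsity levels $\underline k<\bar k$, a step size $\eta>0$, and an integer $T$.*

1. *Apply $H_{\bar k}$ to the initial vector and call the result $\phi_0$. Set $x=\phi_0$.*
2. *For $k=\bar k,\bar k-1,\dots,\underline k+1$, perform the update $x\leftarrow\Psi_k(x)$ a total of $T$ times. If two consecutive selected index sets have a union of size greater than $\bar k$, abandon stage $k$ and restore $x$ to its value at the start of that stage.*
3. *Set $\hat\phi(0)=H_{\underline k}(x)$ and $\hat\phi(t)=\Psi_{\underline k}(\hat\phi(t-1))$ for $t\ge1$.*

**Output:** *$\hat\phi(t)$, after $t\ge1$ iterations.*

### 3.1. Non-Asymptotic Bound

Let $m$ and $M$ be the smallest and largest eigenvalues of $\Sigma$, and let $\kappa=M/m$. For a symmetric matrix $Z$, define

$$\rho(Z,k)=\sup_{\|v\|_2=1,\ \|v\|_0\le k}|v^\top Zv|.$$

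Put $k'=\bar k+s$ and $\Lambda=\lambda/(1+\lambda^2)$. The quantities that SVB denote by $\varepsilon(k')$ and $\Delta(k')$ are

$$\varepsilon=\Big(\rho(\hat A-A,k')^2+\rho(\hat\Sigma-\Sigma,k')^2\Big)^{1/2},\qquad
\Delta=\inf_{\|v\|_2=1,\ \|v\|_0\le k'}\Big((v^\top Av)^2+(v^\top\Sigma v)^2\Big)^{1/2}.$$

**THEOREM 2.** *In model (1), let $s<\underline k<\bar k<p-s$. Let $0<c<1$ and $C_\diamond=(1+c)/(1-c)$, and suppose that*

$$\eta M<\frac1{1+c}, \tag{4}$$

$$\nu:=\Big(1+\sqrt{s/\underline k}\Big)\Big(1-\frac{1+c}{8}\,\frac{\eta m}{C_\diamond\kappa}\Big)^{1/2}<1. \tag{5}$$

*Fix any $\xi\in(0,1/(8\kappa)]$. On the event where*

$$\frac{\varepsilon}{\Delta}<\frac{\Lambda(1-\nu)\sqrt\xi}{4\sqrt{10}+\Lambda(1-\nu)\sqrt\xi}, \tag{6}$$

$$\frac{|\phi_0^\top\phi^\star|}{\|\phi_0\|_2}\ge1-\xi, \tag{7}$$

*Algorithm 1 is well defined, and for every $t\ge1$,*

$$\sqrt{1-|\hat\phi(t)^\top\phi^\star|}\le\nu^t\sqrt\xi+\frac{10}{1-\nu}\,\frac{\varepsilon}{\Lambda\Delta}. \tag{8}$$

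*In particular,*

$$\sqrt{1-|\hat\phi(t)^\top\phi^\star|}\le\nu^t\sqrt\xi+\frac1{(1-\nu)^2}\,\frac{2\sqrt5}{\Lambda(\Delta-\varepsilon)}\,\varepsilon. \tag{9}$$

Inequality (9) is the conclusion of Theorem 2 of SVB, and (4)–(6) are their conditions (9)–(11). The restriction $c<1$ is implicit in their statement, since (5) cannot hold otherwise. Their other hypotheses are stronger than ours in three ways.

- Their $\xi$ is the minimum of $1/(8C_\diamond\kappa)$ and another positive number, so it lies in our range.
- They require the cosine in (7) to be at least $1-\nu^2\xi$. They write this cosine as $|\langle\phi^\star,\phi_0\rangle_2|$, which is at most the left side of (7) when $\phi_0$ is a unit vector or the truncation of one.
- They also assume $\rho(\hat\Sigma-\Sigma,k')\le cm$, which we do not need.

Theorem 2 therefore contains their result with its constants.

The idea of the proof is as follows. Given a unit iterate $\phi$, write $\phi^\star=h\phi+e$ with $e\perp\phi$. On the coordinates that matter for the next step,

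$$\phi^\star-hG(\phi)=(I-\tau\Pi B)e-\tau\Pi w,\qquad \Pi=I-\frac{B\phi\phi^\top}{\phi^\top B\phi}. \tag{10}$$

Here $B$ is a principal submatrix of $\hat\Sigma$, the vector $w$ is sampling noise, and $\tau$ is a scalar comparable to $\eta$. The Schur complement $\Pi B$ is symmetric, and on $\phi^\perp$ its eigenvalues lie between the extreme eigenvalues of $B$. The first term of (10) therefore contracts as in ordinary gradient descent.

### 3.2. Minimax Rate

For completeness, we derive the rate in Proposition 1 of SVB. We take sub-Gaussianity in the joint sense and make the uniformity of the constants explicit. The rate $r_n=(s\log(p/s)/n)^{1/2}$ is the minimax rate for sparse regression (Raskutti, Wainwright, and Yu, 2011).

**PROPOSITION 1.** *Consider a sequence of models (1) and of tuning parameters as in Theorem 2, satisfying (4) and (5), with $\bar k=O(s)$, $s/p\to0$, and $r_n\to0$. Suppose that:*

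1. *for a fixed $K$, the vector $Z_1=(X_1^\top,Y_1)^\top$ satisfies $\mathbb E\exp((v^\top Z_1)^2/K^2)\le2$ for every unit vector $v$;*
2. *$m$, $\|\beta\|_2$, and $1-\nu$ are bounded away from zero;*
3. *$\|\phi_0-\phi^\star\|_2=o_p(1)$.*

*If $t=t(n)\ge1$ satisfies $\nu^t\le r_n$, then $\min_\pm\|\hat\phi(t)\pm\phi^\star\|_2=O_p(r_n)$.*

## 4. CONCLUSION

The error bound for LR follows from identity (10) and two elementary lemmas. The proof never uses the cardinality test in Step 2 of Algorithm 1, which SVB rely on to extend the theory of RIFLE. The bound therefore also holds when that test is removed.

The argument uses the rank of $\hat A$, so it does not cover the general matrix pairs of Tan et al. (2018). We have also not treated the central limit theorem of SVB, a separate result that takes an error bound of the above type as a hypothesis.

## A. APPENDIX

Below, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. We write $S$ for the support of $\phi^\star$ and $Z_J$ for the principal submatrix of $Z$ indexed by $J$. The error is measured by

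$$d(x)=\min_{a\in\mathbb R}\|\phi^\star-ax\|.$$

For a unit vector $x$, we have $d(x)^2=1-(x^\top\phi^\star)^2$.

### A.1. Lemmas

**LEMMA A1.** *Let $k>s$, and let $F$ index $k$ entries of $z$ that are largest in absolute value. Then*

$$\|\phi^\star-z_F\|\le\big(1+\sqrt{s/k}\big)\,\|(\phi^\star-z)_{F\cup S}\|.$$

**Proof.** Let $j=|S\setminus F|\le s$, so that $|F\setminus S|=k-s+j$. Every entry of $z$ in $F$ is at least as large in absolute value as every entry outside $F$, and $\phi^\star$ vanishes on $F\setminus S$. Hence

$$\|z_{S\setminus F}\|^2\le\frac{j}{k-s+j}\,\|z_{F\setminus S}\|^2\le\frac sk\,\|(\phi^\star-z)_{F\cup S}\|^2.$$

Now apply the triangle inequality to $\phi^\star-z_F=(\phi^\star-z)_{F\cup S}+z_{S\setminus F}$. □

**LEMMA A2.** *If $Z$ is symmetric and $|J|<2k'$, then $\|Z_J\|\le4\rho(Z,k')$.*

**Proof.** Split $J$ into four possibly empty sets $J_1,\dots,J_4$, one of size at most $\lceil k'/2\rceil$ and three of size at most $\lfloor k'/2\rfloor$. The union of any two has at most $k'$ elements, so each of the sixteen blocks of $Z_J$ has norm at most $\rho(Z,k')$. For $v$ supported on $J$, it follows that

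$$|v^\top Zv|\le\rho(Z,k')\Big(\sum_{i=1}^4\|v_{J_i}\|\Big)^2\le4\rho(Z,k')\|v\|^2.\qquad\square$$

### A.2. Statement and Proof of Proposition A1

Assume the hypotheses of Theorem 2, and set

$$\alpha=\eta m,\qquad \omega=1+\sqrt{s/\underline k},\qquad \delta=\frac{5\varepsilon}{\Lambda\Delta}.$$

Condition (4) gives $\alpha<1/\kappa\le1$, and (5) gives

$$\omega^2(1-\alpha/8)\le\nu^2\le\nu<1. \tag{A.1}$$

From (A.1), (6), and $\xi\le1/8$, we obtain

$$\omega^2<\frac87,\qquad 1-\nu\le\frac1{8\kappa},\qquad \delta\le0.4(1-\nu)\sqrt\xi\le\frac{0.02}{\kappa}. \tag{A.2}$$

**PROPOSITION A1.** *Let $\phi$ be a unit vector with $\|\phi\|_0\le k'$, $h:=\phi^\top\phi^\star\ge0$, and $d(\phi)^2\le1/(3\kappa)$. Let $J$ contain $S$ and the support of $\phi$, with $|J|<2k'$. Then $G(\phi)$ is well defined, and*

$$\|(\phi^\star-hG(\phi))_J\|\le(1-\alpha/8)\,d(\phi)+1.7\,\delta.$$

**Proof.** We work in $\mathbb R^J$. Write $\phi^\star=h\phi+e$, so that $e\perp\phi$, $\|e\|=d(\phi)$, and $h\ge\sqrt{2/3}>0.8$. Define

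$$B=\hat\Sigma_J,\qquad q=\phi^\top B\phi,\qquad y=\lambda^{-1}\hat A_J\phi^\star,\qquad w=y-B\phi^\star.$$

*Step 1: the noise.* Let $q_0=\phi^\top\Sigma_J\phi\in[m,M]$. By (2),

$$w=\big(\lambda^{-1}(\hat A-A)-(\hat\Sigma-\Sigma)\big)_J\,\phi^\star\qquad\text{and}\qquad\Delta\le q_0\sqrt{1+\lambda^2}.$$

By Lemma A2 and the Cauchy–Schwarz inequality, both $\|w\|$ and $\|B-\Sigma_J\|$ are at most

$$4\varepsilon\sqrt{1+\lambda^{-2}}=\frac{0.8\,\delta\Delta}{\sqrt{1+\lambda^2}}\le0.8\,\delta q_0\le0.02\,m,$$

where the last inequality uses (A.2). Thus the spectrum of $B$ lies in $[m',M']:=[0.98m,\,1.02M]$. Also $q\ge0.98q_0$, so $\|w\|\le\delta q$.

*Step 2: the effective step size.* Put $\gamma=\phi^\top y/q$ and $g=B\phi/q-\phi$, and note that $g\perp\phi$. Since $y=hB\phi+Be+w$,

$$\gamma=h+g^\top e+\phi^\top w/q.$$

As in the usual proof of the Kantorovich inequality, expanding $\phi^\top(M'I-B)(B-m'I)\phi\ge0$ gives

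$$q^2\|g\|^2=\|B\phi\|^2-q^2\le(M'-q)(q-m')\le M'(q-m')\le\frac{M'q^2}{4m'}.$$

The last inequality is $(q-2m')^2\ge0$. Hence $(g^\top e)^2\le M'/(12\kappa m')<0.09$, and so $|\gamma-h|\le0.3+\delta\le0.32\le0.4h$. In particular $\gamma>0$, and $\tau:=\eta h/\gamma$ lies in $[\eta/1.4,\ \eta/0.6]$. As $\eta M<1$, this yields

$$\tau m'\ge0.7\alpha,\qquad\tau M'\le1.7. \tag{A.3}$$

*Step 3: the identity.* We have $\hat A_J=bb^\top$ with $b=(\hat\Sigma_{XY})_J$, and $y$ is a multiple of $b$ with $\phi^\top y=\gamma q>0$. Therefore $\phi^\top b\ne0$, so $G(\phi)$ is well defined, and

$$\frac{\hat A_J\phi}{\phi^\top\hat A_J\phi}=\frac{b}{\phi^\top b}=\frac{y}{\gamma q}.$$

With $\Pi=I-B\phi\phi^\top/q$, definition (3) becomes

$$G(\phi)_J=\phi+\frac\eta\gamma(y-\gamma B\phi)=\phi+\frac\eta\gamma\,\Pi y.$$

Since $\Pi B\phi=0$, we have $\Pi y=\Pi Be+\Pi w$. This gives identity (10):

$$\phi^\star-hG(\phi)_J=(I-\tau\Pi B)e-\tau\Pi w.$$

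*Step 4: the two terms.* The matrix $\Pi B=B-B\phi\phi^\top B/q$ is symmetric and annihilates $\phi$, so it maps $\phi^\perp$ into itself. For a unit vector $v\perp\phi$,

$$v^\top\Pi Bv=\min_{a\in\mathbb R}\,(v-a\phi)^\top B(v-a\phi)\in[m',M'].$$

The lower bound holds because $\|v-a\phi\|\ge1$, and the upper bound follows by taking $a=0$. By (A.3), the eigenvalues of $I-\tau\Pi B$ on $\phi^\perp$ lie in $[-0.7,\ 1-0.7\alpha]$. Since $\alpha<1$,

$$\|(I-\tau\Pi B)e\|\le(1-\alpha/8)\|e\|.$$

Finally, $\Pi w=(I-\phi\phi^\top)w-(\phi^\top w)g$. The triangle and Cauchy–Schwarz inequalities give

$$\tau\|\Pi w\|\le\tau\sqrt{1+\|g\|^2}\,\|w\|=\tau\,\frac{\|B\phi\|}{q}\,\|w\|\le\tau M'\delta\le1.7\,\delta.\qquad\square$$

### A.3. Proof of Theorem 2

Let $R=\sqrt{\xi(2-\xi)}$. For a unit vector $x$, the condition $d(x)\le R$ is equivalent to $|x^\top\phi^\star|\ge1-\xi$.

We claim that whenever $\underline k\le k\le\bar k$, $\|x\|_0\le\bar k$, and $d(x)\le\omega R$, the vector $\Psi_k(x)$ is well defined and

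$$d(\Psi_k(x))\le\frac\nu\omega\,d(x)+2\delta\le R. \tag{A.4}$$

By (A.2), $d(x)^2\le\frac87\cdot2\xi<1/(3\kappa)$. In particular $x\neq0$. Since $G(ax)=aG(x)$ for $a\ne0$, we may assume that $\|x\|=1$ and $h=x^\top\phi^\star>0$. Proposition A1 with $J=S\cup\operatorname{supp}(x)$ shows that $G(x)$ is well defined.

Let $F$ be the index set selected by $H_k$ from $G(x)$. The set $J=F\cup S\cup\operatorname{supp}(x)$ has at most $2\bar k+s<2k'$ elements. Apply Lemma A1 with $z=hG(x)$, then Proposition A1 with this $J$, and then (A.1) and (A.2):

$$\|\phi^\star-hG(x)_F\|\le\omega\big[(1-\alpha/8)\,d(x)+1.7\delta\big]\le\frac\nu\omega\,d(x)+2\delta.$$

By (A.2), the right side is at most $\nu R+(1-\nu)\sqrt\xi\le R<1$. Hence $G(x)_F\ne0$, and (A.4) follows.

We now follow Algorithm 1. By (7), $d(\phi_0)\le R$. Each operation in Step 2 either applies some $\Psi_k$ or restores an earlier vector. By (A.4), the bounds $\|x\|_0\le\bar k$ and $d(x)\le R$ therefore hold throughout Step 2. Lemma A1, applied to the multiple of $x$ closest to $\phi^\star$, then gives $d(\hat\phi(0))\le\omega R$.

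Iterating (A.4), we find for every $t\ge1$ that $d(\hat\phi(t))\le R$ and

$$d(\hat\phi(t))\le\Big(\frac\nu\omega\Big)^t\omega R+\frac{2\delta}{1-\nu/\omega}\le\nu^tR+\frac{2\delta}{1-\nu}.$$

Writing $h_t=|\hat\phi(t)^\top\phi^\star|\ge1-\xi$, we conclude that

$$\sqrt{1-h_t}=\frac{d(\hat\phi(t))}{\sqrt{1+h_t}}\le\frac{d(\hat\phi(t))}{\sqrt{2-\xi}}\le\nu^t\sqrt\xi+\frac{2\delta}{1-\nu}.$$

This is (8). Inequality (9) follows because $10(1-\nu)\le10/8<2\sqrt5$ by (A.2), and $0<\Delta-\varepsilon\le\Delta$ by (6). □

### A.4. Proof of Proposition 1

Let $Z_i=(X_i^\top,Y_i)^\top$, $D=n^{-1}\sum_iZ_iZ_i^\top-\mathbb E(Z_1Z_1^\top)$, and $j=k'+1$. We use two standard facts (Vershynin, 2018, Sections 2.8, 4.2, and 4.4).

- By Bernstein's inequality, there is an absolute constant $c_0>0$ such that $\mathbb P(|v^\top Dv|>K^2u)\le2\exp(-c_0nu^2)$ for every unit vector $v$ and every $0<u\le1$.
- The unit sphere of $\mathbb R^j$ has a subset $\mathcal N$ of at most $9^j$ points such that $\|Z\|\le2\max_{v\in\mathcal N}|v^\top Zv|$ for every symmetric $Z$.

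A union bound over the $\binom{p+1}{j}$ supports and their nets gives

$$\mathbb P\big(\rho(D,j)>2K^2u\big)\le2\big(25(p+1)/j\big)^j\exp(-c_0nu^2).$$

Hence $\rho(D,j)=O_p(r_n)$.

Assumption 1 implies $\|\mathbb E(Z_1Z_1^\top)\|\le K^2$. Let $v$ be a unit vector with $\|v\|_0\le k'$. Both $|v^\top(\hat\Sigma-\Sigma)v|$ and $|v^\top(\hat\Sigma_{XY}-\Sigma_{XY})|$ are at most $\rho(D,j)$, while $|v^\top\Sigma_{XY}|\le K^2$. Factoring a difference of squares gives

$$\rho(\hat A-A,k')\le\rho(D,j)\big(2K^2+\rho(D,j)\big),$$

so $\varepsilon=O_p(r_n)$.

Take $\xi=1/(8\kappa)$. Since $\Delta\ge m$, $M\le K^2$, and $m\|\beta\|^2\le\lambda\le\mathbb E(Y_1^2)\le K^2$, the numbers $\Delta$, $\xi$, and $\Lambda$ are bounded away from zero. Thus (6) and (7) hold with probability tending to one. The result follows from (8) and the equality

$$\min_\pm\|\hat\phi(t)\pm\phi^\star\|^2=2\big(1-|\hat\phi(t)^\top\phi^\star|\big).\qquad\square$$

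## NOTATIONAL GLOSSARY

| Symbol | Meaning |
|---|---|
| $\phi^\star$, $S$, $s$ | The vector $\beta/\lVert\beta\rVert_2$, its support, and the size of that support |
| $A$, $\hat A$ | $\Sigma_{XY}\Sigma_{XY}^\top$ and its empirical counterpart |
| $\lambda$, $\Lambda$ | $\beta^\top\Sigma\beta$ and $\lambda/(1+\lambda^2)$ |
| $m$, $M$, $\kappa$ | The extreme eigenvalues and the condition number of $\Sigma$ |
| $\varepsilon$, $\Delta$ | The sampling error and the Crawford number at sparsity $k'=\bar k+s$ |
| $G$, $H_k$, $\Psi_k$ | The gradient step, the truncation, and one RIFLE iteration |
| $d(x)$ | The distance from $\phi^\star$ to the span of $x$ |
| $\alpha$, $\omega$, $\delta$, $R$ | $\eta m$, $1+\sqrt{s/\underline k}$, $5\varepsilon/(\Lambda\Delta)$, and $\sqrt{\xi(2-\xi)}$ |
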